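# How Many Scans Does a Dense Subtensor Cost? A Tight Trade-off for Deterministic Algorithms on High-Order Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

How dense a subtensor can be found in a few scans of a tensor stored on disk? Can a constant number of scans give a constant approximation ratio? D-Cube, a deterministic method of Shin, Hooi, Kim, and Faloutsos, uses memory linear in the number $n$ of attribute values and has ratio $\theta N$ on tensors of order $N$, under arithmetic average mass.

We determine how far deterministic algorithms with $n\,\mathrm{polylog}\,n$ bits can improve this guarantee when $N$ is large. We prove:

1. **A Scan Lower Bound.** With $p$ scans, the ratio is at least $(\ln N-O(\ln\ln N))/p$, even on binary tensors and even if intermediate streams may be written to disk.
2. **Tightness.** For integer entries of polynomially bounded total mass, an algorithm with unrestricted running time matches this bound up to a factor $1+o(1)$ when $p=o(\log N)$. Every constant ratio above $2$ takes $\Theta(\log N)$ scans.
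3. **A MapReduce Lower Bound.** If deterministic mappers work in parallel and each sends $n\log^c n$ bits per round, the ratio after $p$ rounds is at least $N^{1/(p+c+3)}/\mathrm{polylog}\,N$.

The lower bounds do not cover randomized algorithms.

## 1 Introduction

Suppose that memory holds a few numbers per attribute value, while the tuples stay on disk. How does the accuracy of dense-subtensor detection depend on the number of scans?

Shin et al. [1] designed D-Cube for this setting. Consider an $N$-way tensor with $n$ attribute values in total and at most $L$ in each dimension. For a parameter $\theta>1$, D-Cube uses $O(n)$ words and $O(N\log_\theta L)$ scans, and it returns a $\theta N$-approximation under arithmetic average mass. It is deterministic, works in the W-Stream model, and has a MapReduce version.

For fixed $N$, sampling about $n\log n$ tuples gives a near-optimal subtensor in one scan, as it does for graphs [3, 4]. A tuple occupies $N$ words, however, so the sample exceeds the memory of D-Cube by more than a factor $N$. Known space lower bounds for densest subgraph [2, 5] are only near-linear in $n$. They leave open whether a few scans could give a constant ratio in near-linear memory for every $N$. We rule this out for deterministic algorithms and find the trade-off, including its leading constant.

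**Table 1.** Deterministic methods with near-linear memory. Our lower bounds assume that $N$ is sufficiently large.

| Result | Scans or rounds | Ratio |
|---|---|---|
| D-Cube [1] | $O(N\log_\theta L)$ | at most $\theta N$ |
| Theorem 1: any W-Stream method | $p$ | at least $(1-o(1))(\ln N)/p$ |
| Theorem 2: parallel mappers, $n\log^c n$ bits each | $p$ | at least $N^{1/(p+c+3)}/\ln^{12}N$ |
| Theorem 3: integer entries, polynomial mass, unrestricted time | $p=o(\log N)$ | at most $(1+o(1))(\ln N)/p$ |

### 1.1 Our Contributions

- **Scan Lower Bound:** A deterministic $p$-scan algorithm with $\sigma n$ bits has ratio at least $(\ln(N/\sigma)-17\ln\ln N)/p$ for large $N$ (Theorem 1). The hard tensors are binary, each tuple appears once, nothing is deleted, and $n\le\exp(\ln^{11}N)$. In particular, a constant ratio needs $\Omega(\log N)$ scans even with $nN^{0.99}$ bits.
- **MapReduce Lower Bound:** Deterministic mappers that send near-linear summaries need $\Omega(\log N/\log\log N)$ rounds to reach any ratio polylogarithmic in $N$ (Theorem 2). Here $n$ can be exponential in a power of $N$.
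- **Tightness:** For integer entries, and with unrestricted computation, a ratio arbitrarily close to $\lambda+2\sqrt\lambda+2$ is achievable, where $\lambda=\ln(N/\sigma)/p$. The memory is $\sigma n$ bits, up to factors polylogarithmic in $n$, $p$, and the total mass (Theorem 3).

### 1.2 Related Work

**Dense Subgraphs and Subtensors.** Bahmani, Kumar, and Vassilvitskii [2] proved that a $p$-pass $\alpha$-approximation for densest subgraph needs $\Omega(n/(p\alpha^2))$ bits. Their lower bound on passes at linear memory concerns their own peeling algorithm. Liu, Nguyen, Singer, and Woodruff [5] proved a one-pass $\Omega(n\log n)$ bound for near-optimal solutions. Dynamic algorithms for hypergraphs reach ratio $1+\varepsilon$ for every rank, but they keep the hyperedges in memory [6, 7]. We know of no earlier super-constant scan lower bound for approximating the densest subtensor with $n\,\mathrm{polylog}\,n$ bits.

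**Load Balancing.** Density is dual to load balancing. Azar, Naor, and Rom [8] obtained a logarithmic online lower bound from nested sets of machines, and each level of our serial construction follows that pattern. Our upper bound uses the rule of raising the least loaded value, which appears in [8] and, for dense subgraphs, in [10]. Its analysis is in the spirit of Kapralov's multi-pass water-filling [9]. We combine it with standard merge-and-halve sampling [17].

**Streaming Lower Bounds.** Hiding one useful direction among many nearly orthogonal ones comes from Ruzsa–Szemerédi constructions [11, 12, 13]. Our version uses the polynomial designs of Nisan and Wigderson [14]. The closest construction is Kapralov's [9], which converts an online lower bound for matching into a one-pass lower bound.

Liu, Naidu, Nguyen, and Sundaresan [15] nest hard matching instances to exclude ratios better than $1-3^{-p}$ in $p$ passes, even for randomized algorithms. Our levels are placed side by side instead, and they share the $N$ dimensions. They are linked by a test of whether many players hold equal or scattered values. The deterministic hardness of such tests was studied by Chakrabarti and Kale [16]. The new step is to let the outcomes of the tests at one level encode the hidden directions of the next.

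### 1.3 Organization of the Paper

Section 2 defines the problem. Section 3 gives the construction and both lower bounds. Section 4 proves tightness and discusses the limits of the results. Section 5 concludes.

## 2 Preliminaries and Problem Definition

### 2.1 Notations and Concepts

We write $[x]=\{1,\dots,x\}$. A tensor of order $N$ is a list of tuples, each with one value in every dimension and a nonnegative measure. It is *binary* if the tuples are distinct and all measures are $1$. The domains of the dimensions are disjoint and known in advance. Their union is $V$, and $n=|V|$.

A subtensor is specified by a nonempty set $S\subseteq V$. Its mass $M(S)$ is the total measure of the tuples whose values all lie in $S$.

We use one inequality for the Kullback–Leibler divergence, measured in nats. For distributions $\mu,u$, an event $E$, and $0<\gamma\le1$,
$$\mu(E)\le(1+\gamma)\,u(E)+\mathrm{KL}(\mu\|u)/\gamma. \tag{1}$$
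Indeed, the Donsker–Varadhan inequality $\mathbb E_\mu f\le \mathrm{KL}(\mu\|u)+\ln\mathbb E_ue^f$, applied to $f=\gamma\mathbf 1_E$, gives $\gamma\mu(E)\le\mathrm{KL}(\mu\|u)+(e^\gamma-1)u(E)$. Moreover, $e^\gamma-1\le\gamma+\gamma^2$.

### 2.2 Density Measure

**Definition 1 (Arithmetic Average Mass [1]).** The arithmetic average mass of $S$ is $N\cdot M(S)/|S|$.

The factor $N$ does not affect ratios, so we work with $d(S)=M(S)/|S|$ and $d^*=\max_Sd(S)$.

### 2.3 Problem Definition

**Problem 1 (Densest Subtensor with Ratio $\alpha$).** **(1) Given:** a tensor with the declared domains, in arbitrary order. **(2) Find:** a set $S$ with $d(S)\ge d^*/\alpha$.

**Definition 2 (Protocols).** The tuples are divided among players. In each of $p$ rounds, the players write $s$ bits each on a shared board, in a fixed order. In a *serial* protocol, a message is a function of the player's list and everything already written. In a *parallel* protocol, it is a function of the player's list and the messages of earlier rounds. The output is a function of the final board.

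A W-Stream algorithm reads a stream sequentially in each scan and may write the stream to be read in the next scan. Its output is computed from its final memory. A deterministic $p$-scan algorithm with $s$ bits gives a serial protocol for any division of the input into consecutive segments. Each player runs the algorithm on its segment and announces the memory state. It keeps what was written during that time as its segment for the next scan.

Parallel protocols model mappers that compute and filter locally and communicate only through summaries of $s$ bits. The MapReduce version of D-Cube has this form, with summaries of $O(n)$ words.

## 3 Proposed Construction

The players form $k$ groups. The tuples of each group have $p$ *levels*, with $D\approx N/p$ values per level. Only one of these $D$ values matters, and a hidden direction determines which one.

Each value carries a colour. Where the players of a group agree on the colour of the value that matters, a subtensor can include their tuples cheaply. Where their colours are scattered, it cannot. The pattern of agreement at level $t$ encodes the directions at level $t+1$.

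A group speaks in round $t$ before its level-$t$ direction can be known. Its messages therefore say little about the relevant colours, and an adversary can postpone choosing them until round $t+1$.

### 3.1 Construction

Let $N$ be sufficiently large. Table 2 lists the parameters. Throughout, $p\le r$ and $k\ge w$. We choose $k$ in the proofs of the theorems.

**Table 2.** Symbols used in the construction.

| Symbol | Definition |
|---|---|
| $r,\ \eta$ | $r=\lceil\log_2N\rceil$ and $\eta=1/r$ |
| $w$ | a prime in $[r^3,2r^3]$ |
| $N'$ | number of main dimensions, $N-2$ |
| $D$ | number of directions, $\lfloor(N-3)/p\rfloor$ |
| $k$ | number of groups |
| $Q$ | number of colours, $r\lceil2pk/w\rceil$ |
| $g$ | number of players per group, $3r^3Q$ |
| $\ell$ | $wg/Q$ |

#### 3.1.1 Directions

**Lemma 1 (Nearly Independent Directions).** There are a set $\Omega$ of size $w^{w^2}$ and, for each $j\in[D]$, maps $f_j:\Omega\to\{0,\dots,w-1\}$ and $\pi_j:\Omega\to\Omega$ such that:

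- (a) For each $v$, the map $\pi_j$ sends $\{f_j=v\}$ bijectively onto $\{f_j=0\}$. It is the identity for $v=0$.
- (b) If $f_j(x)\ge r$ and $j'\ne j$, then $f_j(\pi_{j'}(x))\ne0$.

*Proof.* Let $\Omega=\mathbb Z_w^{\mathbb Z_w\times\mathbb Z_w}$. Since $w^r\ge D$, there are distinct polynomials $\varphi_1,\dots,\varphi_D$ over $\mathbb Z_w$ of degree less than $r$. Put $f_j(x)=\sum_ux_{u,\varphi_j(u)}\bmod w$. Let $\pi_j$ subtract $1$ from the coordinates $(u,\varphi_j(u))$ with $0\le u<f_j(x)$.

On $\{f_j=v\}$, this is a translation that lowers $f_j$ by $v$, which proves (a). Two of the polynomials agree on at most $r-1$ points. Thus $\pi_{j'}$ lowers $f_j$ by at most $r-1$, which proves (b). ∎

A *location* is an element of $Y=\Omega^{[p]\times[k]}$. The map $\pi_{t,i,j}:Y\to Y$ applies $\pi_j$ to coordinate $(t,i)$ and fixes the others.

Draw *hidden directions* $J_{t,i}\in[D]$ independently and uniformly, for $t\in[p]$ and $i\in[k]$. Define $b_t(y)\in\{0,1\}^k$ by setting its $i$-th bit to $1$ exactly when $f_{J_{t,i}}(y_{t,i})=0$. For fixed directions and uniform $y$, all these bits are independent, and each equals $1$ with probability $1/w$.

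#### 3.1.2 The Core

We use a linear code $C\subseteq\{0,1\}^k$ and sets $T_1,\dots,T_k$. Let $C_i$ be the set of vectors that lie in $C$ once their $i$-th bit is set to $0$.

- **Serial rule:** $C=\{0\}$, and $T_i$ consists of the vectors whose first $i-1$ bits are $0$.
- **Parallel rule:** $k+1$ is a power of two, $C$ is the Hamming code, and $T_i=C_i$. Thus a vector lies in $C$ when the bitwise XOR of the positions of its ones is $0$.

Both rules have the following properties.

- **(R1)** $C_i\subseteq T_i$, and membership in either set does not depend on bit $i$.
- **(R2)** The sets $E_i=\{b\in T_i:\text{bit } i \text{ of } b \text{ is } 1\}$ are disjoint from each other and from $C$.
- **(R3)** $\Pr[b\in C_i]\ge\Pr[b\in C]$ when the bits of $b$ are independent with mean $1/w$.

Property (R1) is immediate. For (R2), a vector in $E_i$ has its first one at position $i$ under the serial rule, and it has XOR equal to $i$ under the parallel rule. For (R3), expand the indicator of $C$ in characters:
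$$\Pr[b\in C]=\frac1{|C^\perp|}\sum_{u\in C^\perp}(1-2/w)^{|u|}.$$
Setting bit $i$ to $0$ replaces some factors $1-2/w$ by $1$.

The *core* is $H=\{y:b_t(y)\in C\text{ for all }t\}$. Its relative size $h=|H|/|Y|$ does not depend on the hidden directions. Under the serial rule, $h=(1-1/w)^{pk}$. Under the parallel rule, the term $u=0$ above gives $h\ge(k+1)^{-p}$.

#### 3.1.3 The Tensor

There are $N'$ *main dimensions*, indexed by $\mathbb Z_{N'}$, each with its own copy of the domain $Y\times\mathbb Z_Q$. The second component of a value is its *colour*. The $Q$ values with a given location in a given main dimension form a *cell*.

There is also an *anchor dimension* with $K=\eta QN'|H|$ values, and a *tag dimension* with domain $[k]\times[g]\times\mathbb Z_{N'}$. Fix an injection $\mathrm{slot}:[p]\times[D]\to\mathbb Z_{N'}\setminus\{0\}$.

An *outlet* of group $i$ is a quadruple
$$o=(t,j,z,\tau)\in[p]\times[D]\times Y\times\mathbb Z_{N'}\quad\text{with}\quad f_j(z_{t,i})=0.$$
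We call $t$ its level and $\tau$ its shift. Player $(i,a)$, for $a\in[g]$, has a *table* $\chi_{i,a}$ that assigns a colour to every outlet of group $i$.

For each $y$ with $b_1(y)\in T_i$ and each $\tau\in\mathbb Z_{N'}$, this player holds a *bundle* $(i,a,y,\tau)$. The bundle consists of $K$ tuples of measure $1$, one for each anchor value. Their other values are as follows.

- The tag is $(i,a,\tau)$.
- In dimension $\tau+\mathrm{slot}(t,j)$, the value is $(z,\chi_{i,a}(t,j,z,\tau))$, where $z=\pi_{t,i,j}(y)$.
- In every other main dimension, including dimension $\tau$, the value is $(y,a\bmod Q)$.

Players are ordered lexicographically, and each lists its tuples in a fixed order of location, shift, and anchor. The tag and the value in dimension $\tau$ identify the bundle, so the tensor is binary. It has at most $kgN'\cdot|Y|\cdot K\le n^3$ tuples.

An outlet $(t,j,z,\tau)$ of group $i$ is *active* if $j=J_{t,i}$. An active outlet is *aligned* if
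$$t=p,\qquad\text{or}\qquad t<p,\quad b_t(z)\in C_i,\quad b_{t+1}(z)\in T_i.$$
The other active outlets are *scattered*. This classification does not depend on $\tau$.

#### 3.1.4 The Adversary (Algorithms 1 and 2)

Fix a deterministic protocol, and use the serial or parallel rule according to its type. The adversary maintains a nonempty set $\mathcal F_{i,a}$ of possible tables for each player.

> **Algorithm 1: Adversary**
>
> 1. Draw the hidden directions. Let each $\mathcal F_{i,a}$ contain all tables.
> 2. For $t=1,\dots,p$, and within that for $i=1,\dots,k$:
>    - If $t\ge2$, call $\mathrm{Reveal}(t-1,i)$.
>    - For $a=1,\dots,g$, write the round-$t$ message produced by the most tables in $\mathcal F_{i,a}$, breaking ties lexicographically. Delete the tables that produce another message.
> 3. For $i=1,\dots,k$, call $\mathrm{Reveal}(p,i)$.
> 4. Give each player any table remaining in its set.

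> **Algorithm 2: $\mathrm{Reveal}(t,i)$**
>
> For each active level-$t$ outlet $o$ of group $i$, in lexicographic order:
>
> 1. For each $a$, let $\mu_a$ be the law of $\chi(o)$ for uniform $\chi\in\mathcal F_{i,a}$. Put $\kappa_{i,a,o}=\mathrm{KL}(\mu_a\|u)$, where $u$ is uniform on $\mathbb Z_Q$.
> 2. If $o$ is scattered, draw the players' colours independently from the laws $\mu_a$.
> 3. If $o$ is aligned, draw a uniform *target* colour. Draw each player's colour with law $\mu_a$, coupled so that it differs from the target with probability $\|\mu_a-u\|_{TV}$.
> 4. Delete from each $\mathcal F_{i,a}$ the tables that disagree with that player's colour at $o$.

Each call uses its own independent coins. The sets only shrink, so the protocol run on the final tensor produces exactly the board written in step 2 of Algorithm 1. In particular, its output $S$ is fixed before step 3.

### 3.2 Analyses

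We show that the revealed colours are nearly uniform, that the output is sparse, and that a dense subtensor exists. All expectations are over the adversary's choices.

#### 3.2.1 Information Analysis

**Lemma 2 (Total Divergence).** Let $\Lambda=\mathbb E\sum\kappa_{i,a,o}$, where the sum is over all players and their active outlets. Then $\Lambda\le p^2kgs/D$.

*Proof.* Fix $t$ and a player $(i,a)$. Let $\mathcal F$ be its set just after its round-$t$ message. This is also its set when $\mathrm{Reveal}(t,i)$ begins.

First, we show that $\mathcal F$ is independent of $J_{t,i}$.

- Under the serial rule, the list of a player in group $i'$ is determined by its table and the directions $J_{1,i''}$ with $i''<i'$. The call $\mathrm{Reveal}(t'-1,i')$ consults only directions of level $t'-1$ and the $J_{t',i''}$ with $i''<i'$. Hence the whole process through the round-$t$ messages of group $i$ depends only on coins and on directions indexed lexicographically before $(t,i)$.
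- Under the parallel rule, the rounds before $t$ use only directions of levels below $t$. The set $\mathcal F$ is determined by those rounds, by $\mathrm{Reveal}(t-1,i)$ if $t\ge2$, and by the map from this player's tables to its lists. It does not depend on what other groups do in round $t$. Since $T_i$ ignores bit $i$, none of these involves $J_{t,i}$.

Second, define the *deficiency* of the player's current set as $m\ln Q-\ln|\mathcal F_{i,a}|$, where $m$ is the number of its unrevealed outlets. It starts at $0$, and a message raises it by at most $s\ln2$. Revealing one outlet changes it, in conditional expectation, by the entropy of $\mu_a$ minus $\ln Q$, which is at most $0$. Thus the expected deficiency of $\mathcal F$ is at most $ps$.

Third, restrict a uniform table in $\mathcal F$ to the outlets with level $t$ and direction $j$. Let $\Delta_j$ be the divergence of this restriction from uniform. These $D$ sets of outlets are disjoint and unrevealed. By subadditivity of entropy, $\sum_j\Delta_j$ is at most the deficiency of $\mathcal F$. Independence now gives $\mathbb E\Delta_{J_{t,i}}\le ps/D$.

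Finally, during $\mathrm{Reveal}(t,i)$ each colour of this player has conditional law $\mu_a$ given the entire past. By the chain rule, the conditional expectation of $\sum_o\kappa_{i,a,o}$ over this call is $\Delta_{J_{t,i}}$. Summing over the $p$ levels and $kg$ players proves the lemma. ∎

From now on, suppose that $s\le\sigma n$, where
$$1\le\sigma\le\frac{\eta^2hD}{4p^2kgQ}. \tag{2}$$
Since $D\le N\le|Y|$, this implies $|H|\ge kg$. So there are at most $K$ tags, and $n\le N'Q|Y|+2K\le2N'Q|Y|$. Lemma 2 and (2) then give
$$\Lambda\le\tfrac12\eta^2N'|H|\qquad\text{and}\qquad\frac{2pkQ}{N}\le\tfrac12\eta^2h. \tag{3}$$

#### 3.2.2 Density Analyses

**Lemma 3 (The Output Is Sparse).** $\mathbb E\,d(S)\le(1+2\eta)\ell K$.

*Proof.* Call a bundle *covered* if all its non-anchor values lie in $S$, and let $Z$ count the covered bundles. The set $S$ has at most $\min(K,|S|)$ anchors, so
$$d(S)\le Z\cdot\min(K/|S|,\,1). \tag{4}$$

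We charge each bundle $(i,a,y,\tau)$ to an active outlet of its group. Let $t$ be the largest level with
$$b_1(y),\dots,b_{t-1}(y)\in C\quad\text{and}\quad b_t(y)\in T_i.$$
Level $1$ qualifies, so $t$ exists. Put $z=\pi_{t,i,J_{t,i}}(y)$, and charge the bundle to $o=(t,J_{t,i},z,\tau)$. By Lemma 1(a), each player charges at most $w$ bundles to $o$.

We have $b_1(z),\dots,b_{t-1}(z)\in C$ and $b_t(z)\in E_i$. By (R2), the location $z$ determines both $t$ and $i$.

We now associate a cell with each charged outlet $o$, and write $S_o$ for the part of $S$ in that cell. There are three cases.

*Case 1: $t<p$ and $o$ is aligned.* By (R1), $b_t(y)\in C_i$. Also $b_{t+1}(y)=b_{t+1}(z)\in T_i$. The maximality of $t$ forces $b_t(y)\notin C$. Hence bit $i$ of $b_t(y)$ is $1$, and $y=z$. Associate with $o$ the cell of $z$ in dimension $\tau$. The bundle has colour $a\bmod Q$ there. Thus at most $(g/Q)|S_o|\le\ell|S_o|$ covered bundles are charged to $o$.

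*Case 2: $o$ is scattered.* Use the cell of $z$ in dimension $\tau+\mathrm{slot}(t,J_{t,i})$. Call $o$ *unbalanced* if more than $(1+\eta)g/Q$ players have the same colour at $o$. The number of covered bundles charged to $o$ is at most $wg$ if it is unbalanced, and at most $(1+\eta)\ell|S_o|$ otherwise.

*Case 3: $t=p$.* Use the cell defined as in Case 2. The set $S$ is fixed before $o$ is revealed. By (1), the conditional probability that player $a$'s value lies in $S_o$ is at most $(1+\eta)|S_o|/Q+\kappa_{i,a,o}/\eta$. The conditional expected number of covered bundles charged to $o$ is therefore at most
$$(1+\eta)\ell|S_o|+(w/\eta)\sum_a\kappa_{i,a,o}.$$

The location $z$ determines $t$, $i$, and the case. Given $z$, different shifts use different dimensions. So distinct charged outlets have distinct cells, and $\sum_o|S_o|\le|S|$.

Let $U$ count the unbalanced scattered outlets. Write $\Lambda=\Lambda_{<p}+\Lambda_p$ according to the level of the outlet. Condition on the history before step 3 of Algorithm 1, sum the three cases, apply (4), and average. This gives
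$$\mathbb E\,d(S)\le(1+\eta)\ell K+wg\,\mathbb EU+(w/\eta)\Lambda_p. \tag{5}$$

If the $g$ colours at an outlet were independent and uniform, a Chernoff bound would make it unbalanced with probability at most
$$Q\exp\left(-\frac{\eta^2g}{3Q}\right)=Qe^{-r}\le Q/N.$$
Apply (1) with $\gamma=1$ to the product of the laws $\mu_a$. A scattered outlet is then unbalanced with conditional probability at most $2Q/N+\sum_a\kappa_{i,a,o}$. There are at most $pkN'|Y|$ active outlets, so (3) gives
$$\mathbb EU\le\tfrac12\eta^2N'|H|+\Lambda_{<p}.$$

Since $g\ge1/\eta$, the last two terms of (5) total at most
$$wg\left(\tfrac12\eta^2N'|H|+\Lambda\right)\le wg\,\eta^2N'|H|=\eta\ell K.\qquad∎$$

**Lemma 4 (A Dense Subtensor Exists).** $\mathbb E\,d^*\ge(1-6\eta)(k/w)\,\ell K$.

*Proof.* Define
$$G_i=\{y:\ b_t(y)\in C_i\ \text{ and }\ f_{J_{t,i}}(y_{t,i})\ge r\ \text{ for all }t\}.$$
Then $G_i\subseteq H$. By (R1) and (R3),
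$$|G_i|\ge(1-r/w)^p|H|\ge(1-\eta)|H|.$$
The number $G=\sum_i|G_i|$ does not depend on the hidden directions.

Call the outlets $(t,J_{t,i},\pi_{t,i,J_{t,i}}(y),\tau)$ with $y\in G_i$ *useful*. By (R1), they are aligned. By Lemma 1(a), each arises from exactly $w-r$ locations $y\in G_i$. Hence there are $pN'G/(w-r)$ useful outlets over all groups.

Let $S^*$ contain:

- all anchors and tags;
- $H\times\mathbb Z_Q$ in every main dimension;
- for each useful outlet $(t,j,z,\tau)$, the value in dimension $\tau+\mathrm{slot}(t,j)$ with location $z$ and the outlet's target colour.

Then
$$|S^*|\le N'\left((1+2\eta)Q|H|+\frac{pG}{w-r}\right).$$

All $gN'G$ bundles $(i,a,y,\tau)$ with $y\in G_i$ are present in the tensor, because $C_i\subseteq T_i$. For $j\ne J_{t,i}$, Lemma 1(b) shows that $\pi_{t,i,j}(y)$ has the same vectors $b_1,\dots,b_p$ as $y$, so it lies in $H$. Thus such a bundle lies in $S^*$ unless its player misses the target at one of its $p$ useful outlets.

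By (1) with $\gamma=\eta/p$, a miss has conditional probability at most $\eta/p+p\kappa_{i,a,o}/\eta$. Each miss affects at most $w$ of these bundles. The expected number of lost bundles is therefore at most
$$\eta gN'G+wp\Lambda/\eta\le2\eta gN'G.$$
Here we used (3), $g\ge p$, and $G\ge(1-\eta)k|H|\ge w|H|/2$. It follows that
$$\mathbb E\,d^*\ge\frac{(1-2\eta)KgG}{(1+2\eta)Q|H|+pG/(w-r)}.$$
The right side increases with $G$. Substitute $G\ge(1-\eta)k|H|$ and use $pk/(w-r)\le2pk/w\le\eta Q$ to obtain
$$\mathbb E\,d^*\ge\frac{(1-2\eta)(1-\eta)}{1+3\eta}\cdot\frac{Kgk}{Q}\ge(1-6\eta)\frac kw\,\ell K.\qquad∎$$

A protocol with ratio $\alpha$ satisfies $d^*\le\alpha\,d(S)$ on every outcome, and hence in expectation. So whenever $p\le r$, $k\ge w$, and (2) hold, Lemmas 3 and 4 give
$$\alpha\ge(1-8\eta)\,k/w. \tag{6}$$

#### 3.2.3 The Scan Lower Bound

**Theorem 1 (Scans versus Accuracy).** There is an absolute constant $N_0$ with the following property. For all $N\ge N_0$, $p\ge1$, and $\sigma\ge1$, there are domains with $n\le\exp(\ln^{11}N)$ on which every deterministic $p$-scan W-Stream algorithm with at most $\sigma n$ bits has ratio
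$$\alpha\ge\frac{\ln(N/\sigma)-17\ln\ln N}{p}.$$
This holds even on binary tensors with at most $n^3$ tuples.

*Proof.* We may assume that the bound exceeds $1$, so $p\le r$. Use the serial rule with
$$\beta=\ln\frac{N}{\sigma r^{16}},\qquad k=\left\lfloor\frac{(w-1)\beta}p\right\rfloor.$$
For large $N$, we have $\beta-10\ge\ln(N/\sigma)-17\ln\ln N>p$, so $k\ge w$.

Since $\beta\le r$, we have $pk\le wr\le2r^4$, $Q\le2r^2$, and $g\le6r^5$. Also $D\ge N/(2p)$ and
$$h\ge e^{-pk/(w-1)}\ge\sigma r^{16}/N.$$
The right side of (2) is therefore at least
$$\frac{\sigma r^{16}}{8r^2p^3kgQ}\ge\frac{\sigma r}{192}\ge\sigma.$$
Thus (6) applies. Using $\beta,p\le r$, it gives
$$\alpha\ge\left(1-\frac8r\right)\left(\left(1-\frac1w\right)\frac\beta p-\frac1w\right)\ge\frac{\beta-10}p.$$
Finally, $\ln n\le\ln(2NQ)+pkw^2\ln w=O(r^{10}\log r)$, which is at most $\ln^{11}N$ for large $N$. ∎

### 3.3 MapReduce Lower Bound

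Under the serial rule, each level shrinks the core by a factor exponential in $k/w$. Under the parallel rule, the factor is at most $k+1$. This permits a much larger $k$.

**Theorem 2 (Rounds versus Accuracy).** For all sufficiently large $N$, all $p\ge1$, and all $c\ge0$, there are domains and a number of mappers, at most $N$, with the following property. Every deterministic $p$-round parallel protocol with messages of at most $n(\log_2n)^c$ bits has ratio
$$\alpha\ge N^{1/(p+c+3)}/\ln^{12}N$$
on binary tensors divided arbitrarily among the mappers.

*Proof.* Put $R=N^{1/(p+c+3)}$. We may assume that $R>\ln^{12}N$, so $p\le r$. Use the parallel rule, with $k+1$ the largest power of two not exceeding $R/r^8$. For large $N$,
$$k\ge R/(3r^8)\ge w,\qquad Q\le3rpk/w\le k,\qquad g\le3r^3k.$$
Thus the number of mappers is $kg\le N$. Also
$$\log_2n\le pkw^2\log_2w+O(r)\le kr^8,$$
so we may take $\sigma=(kr^8)^c$.

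The right side of (2) is at least $N/\bigl(24r^8(k+1)^{p+3}\bigr)$. This is at least $\sigma$, because $\bigl(r^8(k+1)\bigr)^{p+c+3}\le N$. Now (6) gives $\alpha\ge R/(12r^{11})\ge R/\ln^{12}N$. ∎

## 4 Tightness and Discussion

We address two questions.

- **Q1. Tightness:** Can the bound of Theorem 1 be attained?
- **Q2. Scope:** Which algorithms and tensors do the bounds leave out?

### 4.1 Q1. Tightness

The algorithm balances load among attribute values and summarizes the small amount of mass that ends up at large heights. For the summary we use merge-and-halve sampling [17], with an error proportional to $|S|$.

**Lemma 5 (Deterministic Summary).** Let $B\ge1$, $0<\varepsilon\le1$, and $n\ge2$. Consider a stream of $F\le F_{\max}$ unit tuples, of which $W(S)$ lie in $S$. A deterministic algorithm storing $B\cdot\mathrm{poly}(\log(nF_{\max}),1/\varepsilon)$ weighted tuples can ensure that their final weight $W'(S)$ in $S$ satisfies
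$$|W'(S)-W(S)|\le\varepsilon W(S)+(F/B)|S|\qquad\text{for all }S.$$

*Proof.* Put $m=\lceil\log_2F_{\max}\rceil+1$, $\gamma=\varepsilon/(2m)$, and $b=\lceil2mB\ln n/\gamma\rceil$. Buffer $u$ holds tuples of weight $2^u$, and arrivals enter buffer $0$. When a buffer has $2b$ tuples, pair them, move one tuple of each pair to the next buffer, and discard the other.

Suppose that $q$ of these $2b$ tuples lie in $S$. If the choices are random, Hoeffding's inequality shows that, except with probability $2n^{-3|S|}$, the weight in $S$ changes by at most
$$2^u\sqrt{6q|S|\ln n}\le2^u\left(\gamma q+\frac{2|S|\ln n}\gamma\right).$$
The failure probabilities sum to less than $1$ over all nonempty $S$. So some choice works for every $S$, and exhaustive search finds it.

Halving preserves total weight. Hence buffer $u$ is halved at most $F/(2^{u+1}b)$ times, and buffer $m$ is never halved. Let $W_u(S)$ be the weight in $S$ that ever enters buffer $u$, plus the weight in $S$ finally left in lower buffers. Then $W_0=W$, $W_m=W'$, and
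$$|W_{u+1}(S)-W_u(S)|\le\gamma W_u(S)+\frac{F|S|\ln n}{\gamma b}.$$
Iterating, and using $(1+\gamma)^m\le1+\varepsilon\le2$, proves the claim. ∎

**Theorem 3 (Matching Algorithm).** Let $1\le\sigma<N$, $0<\varepsilon\le1/4$, and $\lambda=\ln(N/\sigma)/p$. Suppose that the measures are positive integers with total at most $M_0$. There is a deterministic $p$-scan algorithm that uses $\sigma n\cdot\mathrm{poly}(\log(npM_0),1/\varepsilon)$ bits and has ratio
$$(1+O(\varepsilon))\,(\lambda+2\sqrt\lambda+2).$$
It writes nothing to disk. Its running time may be exponential.

*Proof.* Multiply all measures by $\lceil n/\varepsilon\rceil$, and treat a tuple of measure $m$ as $m$ units. Each attribute value has a *height*, which starts at $0$ and is kept across scans. For each unit read, choose a value of minimum height in its tuple. Call that height the *rank* of the unit, and then raise it by one.

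*Level sets.* Let $S_{t,x}$ be the set of values with height at least $x$ after scan $t$. Let $\Phi_t(x)$ count the units of rank at least $x$ in the first $t$ scans. It is the sum over $V$ of $\max(\text{height}-x,0)$, so
$$|S_{t,x}|=\Phi_t(x-1)-\Phi_t(x)\qquad\text{for }x\ge1.$$
A unit of rank at least $x$ in scan $t$ lies in $S_{t,x}$. Hence $M(S_{t,x})\ge\Phi_t(x)-\Phi_{t-1}(x)$.

By keeping two consecutive height vectors, the algorithm computes
$$\delta=\max_{t,\ x\ge0:\ S_{t,x}\ne\emptyset}\frac{\Phi_t(x)-\Phi_{t-1}(x)}{|S_{t,x}|}$$
and a level set of density at least $\delta$. Taking $x=0$ shows that $\delta\ge M(V)/n\ge1/\varepsilon$.

*Few units have high rank.* For $x\ge1$, the definition of $\delta$ gives
$$(1+\delta)\Phi_t(x)\le\Phi_{t-1}(x)+\delta\,\Phi_t(x-1).$$
Also $\Phi_0=0$ and $\Phi_t(0)\le p\delta n$. For any $\xi\in(0,1)$, induction on $t+x$ yields
$$\Phi_t(x)\le p\delta n\,(1-\xi)^{-t}(1+\xi/\delta)^{-x}.$$
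Take $\xi=\sqrt\lambda/(1+\sqrt\lambda)$ and $x_0=p(\delta+1)(1+\sqrt\lambda)^2$. We have $(1-\xi)^{-1}\le e^{\sqrt\lambda}$ and $\ln(1+\xi/\delta)\ge\xi/(\delta+1)$. Therefore
$$\Phi_p(x)\le p\delta n\,e^{-p\lambda}=p\delta n\sigma/N\qquad\text{for }x\ge x_0. \tag{7}$$

*Summaries.* During the scans, for every threshold $x$ of the form $\lceil(1+\varepsilon)^j\rceil$ with $j\ge0$, apply Lemma 5 with $B=\sigma n/(\varepsilon N)$ to the units of rank at least $x$. Thresholds above $pM_0\lceil n/\varepsilon\rceil$ receive no units and need no storage. A tuple takes $O(N\log n)$ bits, so the memory bound holds.

At the end, take the least threshold $x\ge x_0$. It satisfies $x/p\le(1+O(\varepsilon))(1+\sqrt\lambda)^2\delta$. Each value is raised by at most $x$ units of rank below $x$. Together with (7), this gives, for every $S$,
$$pM(S)-x|S|\le W(S)\le pM(S),\qquad|W'(S)-W(S)|\le\varepsilon W(S)+\varepsilon p\delta|S|.$$

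*Output.* Let $S'$ maximize $W'(S)/(p|S|)$, and let $v$ be the maximum. Then
$$(1-\varepsilon)(d^*-x/p)-\varepsilon\delta\le v\le(1+\varepsilon)d(S')+\varepsilon\delta.$$
Return $S'$ if $v>\delta$, and the saved level set otherwise. The output has density at least $(1-2\varepsilon)\max(v,\delta)$, while
$$d^*\le(1+O(\varepsilon))\bigl((1+\sqrt\lambda)^2+1\bigr)\max(v,\delta).\qquad∎$$

**Corollary 1 (The Trade-off in Near-Linear Memory).** Fix a sufficiently large constant $c$. Consider deterministic W-Stream algorithms with $n\log^cn$ bits and unrestricted running time, on tensors with integer measures and total mass at most $n^3$. Take the worst case over all domain sizes. As $N\to\infty$:

1. If $p=o(\log N)$, the best ratio achievable in $p$ scans is $(1+o(1))(\ln N)/p$.
2. For every constant $\alpha>2$, the number of scans needed for ratio $\alpha$ is $\Theta(\log N)$.

*Proof.* On the domains of Theorem 1, $\log^cn\le(2\ln^{11}N)^c$. Taking this value as $\sigma$ gives both lower bounds. For the upper bounds, use Theorem 3 with $\sigma=1$ and $\varepsilon=1/\log N$. In part 1, $\lambda\to\infty$. In part 2, take $\lambda$ to be at most a small constant depending on $\alpha$. ∎

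### 4.2 Q2. Scope

**Randomization.** The adversary chooses the tensor with knowledge of the algorithm's message functions. The proof therefore does not apply to an algorithm whose coins are independent of the input. We do not know whether such an algorithm can reach a constant ratio in $o(\log N)$ scans with near-linear memory.

**Order.** The bounds describe growth in $N$, and $N_0$ is very large. They limit guarantees stated for all orders, such as that of D-Cube. They give no obstacle for the tensors of order at most seven studied experimentally in [1].

**Distributed Models.** Theorem 2 assumes a worst-case division of the tuples and charges for all communication, so it does not allow a free reshuffling of the data. We do not claim that its exponent is optimal.

## 5 Conclusion

For deterministic algorithms with near-linear memory on tensors of large order $N$, we have shown how far the guarantee of D-Cube can be improved.

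- **Scan Lower Bound:** In $p$ scans, the ratio is at least $(1-o(1))(\ln N)/p$ (Theorem 1).
- **Tightness:** For integer entries of polynomial total mass and unrestricted running time, this is optimal up to a factor $1+o(1)$ when $p=o(\log N)$. Constant ratios above $2$ take $\Theta(\log N)$ scans (Theorem 3 and Corollary 1).
- **MapReduce Lower Bound:** With a constant number of rounds of parallel summaries, the ratio remains polynomial in $N$ (Theorem 2).

## References

[1] K. Shin, B. Hooi, J. Kim, and C. Faloutsos. Detecting group anomalies in tera-scale multi-aspect data via dense-subtensor mining. arXiv:1802.01065.

[2] B. Bahmani, R. Kumar, and S. Vassilvitskii. Densest subgraph in streaming and MapReduce. *PVLDB*, 2012.

[3] A. McGregor, D. Tench, S. Vorotnikova, and H. T. Vu. Densest subgraph in dynamic graph streams. *MFCS*, 2015.

[4] H. Esfandiari, M. Hajiaghayi, and D. P. Woodruff. Applications of uniform sampling: Densest subgraph and beyond. *SPAA*, 2016.

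[5] Y. P. Liu, H.-A. Nguyen, N. G. Singer, and D. P. Woodruff. Streaming complexity separations for dense and sparse graphs. arXiv:2605.09814.

[6] S. K. Bera, S. Bhattacharya, J. Choudhari, and P. Ghosh. A new dynamic algorithm for densest subhypergraphs. arXiv:2204.08106.

[7] C. Chekuri and K. Quanrud. $(1-\epsilon)$-approximate fully dynamic densest subgraph: Linear space and faster update time. arXiv:2210.02611.

[8] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 1995.

[9] M. Kapralov. Better bounds for matchings in the streaming model. *SODA*, 2013.

[10] B. Sun, M. Danisch, T.-H. H. Chan, and M. Sozio. KClist++: A simple algorithm for finding $k$-clique densest subgraphs in large graphs. *PVLDB*, 2020.

[11] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

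[12] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. *SODA*, 2012.

[13] S. Assadi, A. Bernstein, Z. Langley, L. C. Lau, and R. Wang. Streaming and communication complexity of load-balancing via matching contractors. arXiv:2410.16094.

[14] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 1994.

[15] Y. P. Liu, K. Naidu, H.-A. Nguyen, and J. Sundaresan. An unconditional space-approximation lower bound for semi-streaming matching. arXiv:2610.36577.

[16] A. Chakrabarti and S. Kale. Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics. *FOCS*, 2016.

[17] A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM Transactions on Algorithms*, 2007.
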